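\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb E}
\newcommand{\y}{\mathbf y}

\begin{document}

\title{\bf A Short Proof of Posterior Consistency for Robust Sparse Bayesian Infinite Factor Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Posterior consistency of infinite factor models is usually proved by estimating the Kullback-Leibler divergence on a ball around the true parameter. Lee \& Lee [arXiv:2012.04315] did so for the multivariate Student-$t$ likelihood with the multiplicative gamma process prior. We give a shorter, self-contained proof of their weak consistency theorem. In place of a ball we use the scale matrices slightly larger than the true one, whose densities are pointwise at least a constant close to one times the true density. The prior charges this set because a single gamma variable rescales all the loadings at once. Consistency then follows from the Cauchy-Schwarz inequality, with no divergence estimate and no general consistency theorem. We also recover the Kullback-Leibler neighborhood theorem of Lee \& Lee in a few lines.
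\end{abstract}

\section{Introduction}
\label{sec:1}
A factor model describes the dependence among $p$ variables through a matrix $\Omega=\Lambda\Lambda^T+\Sigma$, with loadings $\Lambda$ and diagonal $\Sigma$. In an infinite factor model, $\Lambda$ has infinitely many columns and the prior shrinks the later ones. A basic question is whether the posterior still concentrates at the true distribution as the sample grows.

\citet{bd} answered this question for the normal likelihood and the \textit{multiplicative gamma process prior}. They showed that every ball around the true covariance has positive prior mass and that small balls lie in Kullback-Leibler neighborhoods, and then applied the theorem of \citet{schwartz}. \citet{ldd} and \citet{liu} took the same route for other shrinkage priors. \citet{awaya} verified Kullback-Leibler support in a factor model for categorical distributions.

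For heavy-tailed data, \citet{ll} replaced the normal likelihood by a multivariate $t$ likelihood and proved weak consistency when the degrees of freedom are known. Their argument, the only one we know for this model, has three parts. Prior support is deduced from Lemma~2 and the proof of Proposition~2 of \citet{bd}. The divergence between two $t$ distributions is split into four terms, which are controlled through a moment formula, matrix norm inequalities and eigenvalue bounds along rays. Schwartz's theorem gives the conclusion.

This work observes that consistency does not need the second and longest part. If $\Omega-\Omega_0$ is positive semi-definite, two centered $t$ densities with the same degrees of freedom satisfy
\begin{equation}
f_\Omega(\y)\ \ge\ \left(\frac{\det\Omega_0}{\det\Omega}\right)^{1/2} f_{\Omega_0}(\y)\qquad\text{for every }\y\in\mathbb R^p,
\label{mono}
\end{equation}
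simply because $\y^T\Omega^{-1}\y\le\y^T\Omega_0^{-1}\y$. This bounds the marginal likelihood from below for every data set, and a short calculation then replaces Schwartz's theorem. We also prove prior support directly, by a scaling argument.

Sect.~\ref{sec:2} describes the prior. Sect.~\ref{sec:3} states the model and the theorems, and Sect.~\ref{sec:4} discusses the origin and scope of the method. The Appendix contains the complete proofs.

\section{Sparse Bayesian Infinite Factor Models}
\label{sec:2}
The prior of \citet{bd} on $\Lambda=(\lambda_{jh})$, $1\le j\le p$, $h\ge1$, can be written as
\begin{equation}
\begin{gathered}
\lambda_{jh}=\frac{z_{jh}}{(\phi_{jh}\,\delta_1\cdots\delta_h)^{1/2}},\qquad z_{jh}\sim\mathcal N(0,1),\qquad \phi_{jh}\sim\text{Ga}(\kappa/2,\kappa/2),\\
\delta_1\sim\text{Ga}(a_1,1),\qquad \delta_l\sim\text{Ga}(a_2,1)\quad(l\ge2),
\end{gathered}
\label{prior}
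\end{equation}
where $\kappa>0$ and all the $z$'s, $\phi$'s and $\delta$'s are independent given $(a_1,a_2)$. \citet{ll} give $a_1$ and $a_2$ independent $\text{Ga}(2,1)$ priors, which their sampler truncates to $a_1>2$ and $a_2>3$. We cover both versions. The matrix $\Sigma$ is independent of all these variables. Its diagonal entries are independent with positive densities on $(0,\infty)$, as holds for gamma and inverse gamma priors.

The matrix $\Omega$ is defined, and is then positive definite, on the event $\sum_{j,h}\lambda_{jh}^2<\infty$. We write $\Pi_\Omega$ for its law given this event. The proofs use only that the event has positive probability, without which there would be no prior on $\Omega$. To check this, note that given $a_2$ the strong law of large numbers yields $(\lambda_{jh}^2)^{1/h}\to e^{-\psi(a_2)}$ almost surely, where $\psi$ is the digamma function. Since $\psi>0$ on $[2,\infty)$, the root test shows that the event has positive probability in both versions, and probability one in the truncated version.

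\section{Robust Sparse Bayesian Infinite Factor Models}
\label{sec:3}
\subsection{Model}
After the latent factors are integrated out, the model of \citet{ll} has independent observations $\y_1,\y_2,\ldots\in\mathbb R^p$ with density
\begin{equation}
f_{\nu,\Omega}(\y)=\frac{c_\nu}{(\det\Omega)^{1/2}}\left(1+\frac{\y^T\Omega^{-1}\y}{\nu}\right)^{-(\nu+p)/2},\qquad
c_\nu=\frac{\Gamma((\nu+p)/2)}{\Gamma(\nu/2)(\nu\pi)^{p/2}}.
\label{density}
\end{equation}
The prior is $\Pi=\Pi_\nu\otimes\Pi_\Omega$. They require $\nu>2$, and we allow any $\nu>0$. We write $f_0$ and $\E_0$ for the density and expectation under the true parameter $(\nu_0,\Omega_0)$, and $f_\Omega$ and $\E_\Omega$ for those under $(\nu_0,\Omega)$.

\subsection{Theoretical Properties}
Let $d_\infty(A,B)=\max_{i,j}|a_{ij}-b_{ij}|$, and let $B_\varepsilon^\infty(\nu_0,\Omega_0)$ be the set of pairs with $\nu>0$, $\Omega$ positive semi-definite, $|\nu-\nu_0|<\varepsilon$ and $d_\infty(\Omega,\Omega_0)<\varepsilon$. The first two results below are Theorems 3.1 and 3.2 of \citet{ll}. The third is their main conclusion.

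\begin{theorem}
\label{thm:1}
Let $\Omega_0$ be positive semi-definite and let $\nu_0$ be in the support of $\Pi_\nu$. Then $\Pi\{B_\varepsilon^\infty(\nu_0,\Omega_0)\}>0$ for every $\varepsilon>0$.
\end{theorem}

\begin{theorem}
\label{thm:2}
Let $\Omega_0$ be positive definite and $\nu_0>0$. For every $\varepsilon>0$ there is $\varepsilon^*>0$ such that the Kullback-Leibler divergence $\E_0\log(f_0/f_{\nu,\Omega})$ is less than $\varepsilon$ throughout $B_{\varepsilon^*}^\infty(\nu_0,\Omega_0)$.
\end{theorem}

\begin{theorem}
\label{thm:3}
Let $\Omega_0$ be positive definite, let $\Pi_\nu$ be the point mass at $\nu_0>0$, and let $\y_1,\y_2,\ldots$ be independent with density $f_0$. For every weak neighborhood $U$ of $f_0$,
\[
\Pi(f_\Omega\notin U\mid\y_1,\ldots,\y_n)\to0\qquad\text{almost surely.}
\]
\end{theorem}

Two necessary conditions that are implicit in the original statements have been written out: $\nu_0$ must lie in the support of $\Pi_\nu$, and $\Omega_0$ must be nonsingular for $f_0$ to exist. The radius in Theorem~\ref{thm:2} is printed there as $\varepsilon$, but is $\varepsilon^*$ in the original proof.

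We deduce Theorem~\ref{thm:3} from Theorem~\ref{thm:1} and Eq.~\ref{mono} alone. Theorem~\ref{thm:2} is included so that all the theoretical results of \citet{ll} are recovered. Together with Theorem~\ref{thm:1}, it shows that $\Pi$ charges every Kullback-Leibler neighborhood of $f_0$ whenever $\nu_0$ is in the support of $\Pi_\nu$.

\section{Discussion}
\label{sec:4}
Several ingredients of the proofs are borrowed. Separating finitely many conditionally normal columns of $\Lambda$ from a small remainder is the idea of Proposition~2 of \citet{bd}. Dominated convergence is a standard tool for Kullback-Leibler conditions, and the logarithmic growth of the log $t$ density is used for that purpose by \citet{wg}. Treating the numerator and denominator of the posterior separately goes back to \citet{schwartz}. The exponential moment bounds are in the manner of \citet{hoeffding}, and our use of Cauchy-Schwarz is related to the square-root argument of \citet{walker}. Pointwise bounds on likelihood ratios also underlie the bracketing priors of \citet{ggv}.

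The simplification comes from two choices. First, we shrink the remainder of $\Lambda$ by making $\delta_1$ large. Exactly $p$ leading columns then suffice for every $\Omega_0$ and $\varepsilon$, with no tail estimate and no continuity lemma for infinite matrices. Second, we approach $\Omega_0$ only from above, where the densities can be compared by inspection.

The proof of Theorem~\ref{thm:3} uses nothing about Eq.~\ref{density} except that it has the form $(\det\Omega)^{-1/2}k(\y^T\Omega^{-1}\y)$ with $k$ fixed and nonincreasing. It therefore applies unchanged to every such elliptical likelihood, including the normal one of \citet{bd}. As in the original theorem, $p$ is fixed and the likelihood is correctly specified. Growing dimension and misspecified degrees of freedom would need further arguments.

\section*{Appendix}
\subsection*{Proof of Theorem \ref{thm:1}}
We work with the variables of Eq.~\ref{prior}, before any conditioning. Let $L$ consist of the first $p$ columns of $\Lambda$, and put
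\[
W=\sum_{h>p}\sum_{j=1}^p\frac{z_{jh}^2}{\phi_{jh}\,\delta_2\cdots\delta_h}.
\]
The matrix $\Omega$ is defined exactly when $W<\infty$. In that case $\Omega=LL^T+R$, where $R$ is positive semi-definite and
\[
\tr R=\tr\Sigma+W/\delta_1 .
\]
For large enough $M$, the three independent events $W<M$, $\delta_1>2M/\varepsilon$ and $\tr\Sigma<\varepsilon/2$ all have positive probability. On their intersection, $d_\infty(R,0)\le\tr R<\varepsilon$.

On this intersection, condition on everything except the $z_{jh}$ with $h\le p$. Then $R$ is fixed and $L$ has a positive normal density on $\mathbb R^{p\times p}$. The set $\{L:d_\infty(LL^T+R,\Omega_0)<\varepsilon\}$ is open and contains $\Omega_0^{1/2}$, so it has positive conditional probability. Hence $\Pi_\Omega\{d_\infty(\Omega,\Omega_0)<\varepsilon\}>0$. Multiplying by $\Pi_\nu\{|\nu-\nu_0|<\varepsilon\}>0$ gives the result. \qed

\subsection*{Proof of Theorem \ref{thm:2}}
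On a small ball around $(\nu_0,\Omega_0)$, the matrix $\Omega$ is positive definite. By Eq.~\ref{density}, $\log f_{\nu,\Omega}(\y)$ is continuous in $(\nu,\Omega)$ there and satisfies
\[
|\log f_{\nu,\Omega}(\y)|\le M+M\log(1+M\|\y\|^2)
\]
for some constant $M$. The right side is integrable against $f_0$, which is bounded and of order $\|\y\|^{-p-\nu_0}$ at infinity. By dominated convergence, $\E_0\log f_{\nu,\Omega}\to\E_0\log f_0$ as $(\nu,\Omega)\to(\nu_0,\Omega_0)$. \qed

\subsection*{Proof of Theorem \ref{thm:3}}
A basic weak neighborhood constrains the means of finitely many bounded continuous functions. After centering and rescaling these functions and including their negatives, $\{\Omega:f_\Omega\notin U\}$ is covered by finitely many sets
\[
C=\{\Omega:\E_\Omega u\ge4t\},\qquad\text{where } |u|\le1,\quad \E_0u=0,\quad 0<t\le1.
\]
Fix one of them. It suffices to show that $\pi_n=\Pi(C\mid\y_1,\ldots,\y_n)\to0$ almost surely. Since $e^x\le1+x+x^2$ for $|x|\le1$,
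\begin{equation}
\E_0e^{tu}\le e^{t^2},\qquad \E_\Omega e^{-tu}\le1-4t^2+t^2\le e^{-3t^2}\quad(\Omega\in C).
\label{mgf}
\end{equation}

Consider
\[
D=\{\Omega:\ \Omega-\Omega_0\text{ is positive definite},\ \ \det\Omega<e^{2t^2}\det\Omega_0\}.
\]
This set is open among symmetric matrices and contains $r\Omega_0$ for $r$ slightly above $1$. Theorem~\ref{thm:1}, applied at $r\Omega_0$, gives $d=\Pi_\Omega(D)>0$. For $\Omega\in D$ we have $\y^T\Omega^{-1}\y\le\y^T\Omega_0^{-1}\y$, so $f_\Omega\ge e^{-t^2}f_0$ everywhere by Eq.~\ref{density}. The denominator in Bayes' formula is therefore at least $d\,e^{-nt^2}\prod_i f_0(\y_i)$, whence
\[
\pi_n\prod_{i=1}^nf_0(\y_i)\le\frac{e^{nt^2}}{d}\int_C\prod_{i=1}^nf_\Omega(\y_i)\,\Pi_\Omega(\mathrm d\Omega).
\]
Put $S_n=\sum_{i=1}^nu(\y_i)$. Multiply both sides by $e^{-tS_n}$ and integrate over $\y_1,\ldots,\y_n$. Tonelli's theorem and Eq.~\ref{mgf} give $\E_0[\pi_ne^{-tS_n}]\le e^{-2nt^2}/d$. By Cauchy-Schwarz, $\pi_n^2\le\pi_n$ and Eq.~\ref{mgf} again,
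\[
(\E_0\pi_n)^2\le\E_0[\pi_ne^{-tS_n}]\;\E_0[e^{tS_n}]\le e^{-nt^2}/d .
\]
Thus $\E_0\sum_n\pi_n<\infty$, and so $\pi_n\to0$ almost surely. \qed

\end{document}
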